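# Efficient Incentive Compatible Algorithms for Groupwise Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Individuals arrive online, each belongs to several overlapping groups, and every group supplies predictors for its own members. Sleeping-experts algorithms do nearly as well on each group as that group's best predictor. However, Blum and Lykouris (2020) showed that a group can do substantially better by hiding predictors. Their remedy runs a separate learner on each of the exponentially many intersections of groups, and they asked whether an efficient algorithm can remove the incentive to hide.

We show that one can, under full feedback. With $N$ groups and predictors in total and $T\ge N$ rounds, our algorithm uses $O(N^3\log^2T)$ operations per round. Each group's regret, and its gain from hiding any subset of its predictors, is $o(T)$ uniformly in $N$. The main tool is a random sieve that serves all but a few groups while depending very little on any one report. The errors vanish slowly. Our algorithm also ensures that hiding cannot appreciably lower the total loss. We prove that no polynomial-time algorithm with this additional property achieves polynomial rates, unless sparse parities with noise are efficiently learnable.

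## 1 Introduction

A hospital system must predict which patients will benefit from a treatment. It has a default model, and it invites clinics serving older patients, diabetic patients, rural patients and so on to submit their own. These populations overlap. An algorithm with low *groupwise regret* promises each clinic that its patients will be served about as well as by its best submitted model. No clinic then gains by leaving the system, so the algorithm is *individually rational*.

This promise does not make it safe to submit a model. A new model changes the weights the algorithm puts on other clinics' models, and the change can hurt the clinic that submitted it. Blum and Lykouris (2020) showed that this happens for AdaNormalHedge (Luo and Schapire, 2015). They call an algorithm *incentive compatible* if no group benefits, asymptotically, from hiding some of its predictors. They obtained both properties by running multiplicative weights separately on every intersection of groups, and left open whether a computationally efficient algorithm can have both.

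Creating their learners only when needed does not resolve the question. With $|G|$ groups, each of the first $2^{|G|}$ individuals may lie in a new intersection, and then nothing is learned. An efficient algorithm should need neither exponential time nor an exponential horizon. We give such an algorithm.

**Theorem 1 (Informal).** *There is a polynomial-time algorithm for which every group's regret, and every group's gain from hiding any subset of its predictors, is a vanishing fraction of the horizon. This holds even when the number of groups and predictors is as large as the horizon.*

We start from the idea of Acharya et al. (2024): run a learner on each subsequence of interest, and treat the learners themselves as sleeping experts. We use it in two ways.

First, we aggregate the groups' learners with a *sieve*. In each block of time it draws a small random committee of groups, averages their learners, and then retires those groups. Groups that have not been retired have low regret. A learner serves only once, and with small weight, so one group's report barely changes the distribution of the other draws. Two passes leave a *core* of $\mathrm{poly}(1/\varepsilon,\log\log N)$ groups unserved, where $\varepsilon$ is the target accuracy.

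Second, we enumerate the intersections of the core alone. Choosing the best predictor on each of them could harm groups outside the core. We therefore replace each predictor by a learner that also competes with the sieves on every group. These learners are indexed by subsequences in such a way that revealing more can only improve the available choices.

Our result is qualitative. Accuracy $\varepsilon$ costs a fixed polynomial in $N$ times $2^{\mathrm{poly}(1/\varepsilon)}$. Section 4.2 gives evidence that polynomial dependence on $1/\varepsilon$ is impossible for the full guarantee we prove. We do not know whether it is possible for individual rationality and incentive compatibility alone.

### 1.1 Related Work

The closest work is Blum and Lykouris (2020). Their intersection algorithm is, to our knowledge, the only earlier algorithm proved to have both properties. Later work on groupwise regret includes Lee et al. (2022), Acharya et al. (2024), Deng et al. (2024) and Okoroafor (2026). These papers give regret and oracle-efficiency guarantees, which do not limit the gain from hiding. Work on selfish experts (Roughgarden and Schrijvers, 2017; Komiyama et al., 2025) concerns a different incentive: experts misreport beliefs in order to be selected.

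Several of our ingredients are borrowed. Obtaining approximate truthfulness from insensitivity to one report is due to McSherry and Talwar (2007); see also Kearns et al. (2014). It cannot suffice here, because low regret may force an algorithm to depend heavily on one report. This is why we need a core. Zhang et al. (2026) use privacy with respect to data points in multi-group learning, to improve sample complexity.

Drawing a few constraints according to multiplicative weights goes back to Clarkson (1995), and the additive term in our weight update resembles fixed share (Herbster and Warmuth, 1998). Like Blum and Lykouris, we use the fact that Hedge with a fixed rate has nonnegative regret (Gofer and Mansour, 2016). Our nested time scales and the telescoping sum in Section 4.1 parallel devices of Dagan et al. (2024) and Peng and Rubinstein (2024).

## 2 Model

There is a public set of groups $G$ and a default predictor $f_0$. Group $g$ owns a finite set $F_g$ of predictors. By making copies, we take these sets to be disjoint and not to contain $f_0$. The designer's other predictors can be assigned to a group containing everyone. The learner knows the horizon $T$ and a bound $N\ge\max\{3,\,1+|G|+\sum_g|F_g|\}$.

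Before play, each group reports a set $S_g\subseteq F_g$. Write $S=(S_g)_{g\in G}$ and $S_g^+=S_g\cup\{f_0\}$. In round $t=1,\dots,T$:

1. The learner sees the set $G_t$ of groups containing the current individual. The *available* predictors are $f_0$ and those in $S_g$ for $g\in G_t$.
2. The learner chooses a distribution $p_t$ over the available predictors.
3. The learner sees the loss $\ell_t(f)\in[0,1]$ of every available predictor and pays $\ell_t(p_t)=\mathbb E_{f\sim p_t}\ell_t(f)$.

Memberships and losses are arbitrary but fixed in advance, so different reports are compared on the same sequence. We also write $g$ for the set of rounds with $g\in G_t$, and $T_g$ for its size. For a sequence of distributions $h$ and a set of rounds $W$, let $\ell(h;W)=\sum_{t\in W}\ell_t(h_t)$. Taking expectations over the learner's randomness, define

$$L_g(S)=\mathbb E\,\ell(p;g),\qquad L(S)=\mathbb E\,\ell(p;[T]),\qquad \mathrm{Reg}_g(S)=L_g(S)-\min_{f\in S_g^+}\ell(f;g).$$

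A report $S'$ is a *$g$-deviation* from $S$ if $S'_g\subseteq S_g$ and all other groups report the same sets. The *gain* of $g$ is $L_g(S)-L_g(S')$. Individual rationality asks for small regret, and incentive compatibility asks for small gain. Running times count real arithmetic operations, including exponentials and random draws.

We use two standard tools, both proved in Appendix E. The first follows Blum and Mansour (2007) and Gaillard et al. (2014).

**Lemma 1 (Aggregation).** *Suppose there are at most $M$ meta-experts, each proposing a distribution whenever it is awake, and at least one is awake in each round. There is a deterministic algorithm, maintaining $O(M\log T)$ weights, that mixes the proposals and has the following guarantee. If a meta-expert is awake for at most $s\ge1$ rounds, the regret to it on those rounds is at most*

$$\rho_M(s)=3\sqrt{s\,\big(1+\ln(2M)+2\ln\log_2(2s)\big)}.$$

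We set $\rho_M(0)=0$.

**Lemma 2 (Hedge).** *Let $x_1,\dots,x_J\in[0,1]^M$, let $\beta>0$, and let $q_j(i)\propto\exp(-\beta\sum_{j'<j}x_{j'}(i))$. Put $A=\sum_j\langle q_j,x_j\rangle$ and $A^*=\min_i\sum_jx_j(i)$. Then*

$$A^*\le A\le A^*+\frac{\ln M}{\beta}+\beta A.$$

## 3 Incentive Compatibility via Sieving

Fix $\varepsilon\in(0,1/2]$. The sieve takes a parameter $M\ge3$, which bounds the expected number of groups that enter it. Let $B=B(M)$ be the least power of two such that

$$\ln\!\big(1+26M(B+1)^3/\varepsilon^2\big)\le\varepsilon\sqrt B. \tag{1}$$

Then $B(M)$ is nondecreasing in $M$, and $\varepsilon^{-2}\le B=O(\varepsilon^{-2}\ln^2(M/\varepsilon))$. Set

$$\eta=\frac1{\sqrt B},\qquad D=\frac{\sqrt B}{\varepsilon^2},\qquad u_0=\frac1{M(B+1)}.$$

> **Algorithm 1: Sieve$(M)$**
>
> Split time into $B$ equal blocks. Each group $g$ has an entry block $a_g$, possibly $\infty$. At the start of that block it becomes *waiting*, with weight $u_g=u_0$. In each block $W$:
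>
> 1. Draw each waiting group independently with probability $\pi_g=u_g/(1+u_g)$. Let $Y$ be the set drawn.
> 2. For each $g\in Y$, start a fresh learner $\mathcal Z_g$ on the rounds $g\cap W$. It is Hedge over $S_g^+$ with rate $\eta/2$.
> 3. In round $t\in W$, output
> $$h_t=\frac{D f_0+\sum_{g\in Y\cap G_t}\mathcal Z_{g,t}}{D+|Y\cap G_t|}.$$
> 4. At the end of the block, compute for each waiting group
> $$r_g=\frac BT\Big(\ell(h;g\cap W)-\min_{f\in S_g^+}\ell(f;g\cap W)\Big)\in[-1,1].$$
> The groups in $Y$ stop waiting permanently. Every other waiting group updates $u_g\leftarrow u_ge^{\eta r_g}+u_0$.

The weights use the best reported predictor in the block, rather than the loss of the group's learner. As a result, for a given history of outputs, revealing more can only raise a group's weight.

We run two sieves, with parameters

$$M_1=N,\qquad B_1=B(M_1),\qquad M_2=\min\{N,\,26B_1^2/\varepsilon^2\},\qquad B_2=B(M_2).$$

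Call their outputs $h^1$ and $h^2$. The blocks of the second sieve are *epochs*, of length $E=T/B_2$. Since $B_2$ divides $B_1$, each epoch is a union of blocks of the first sieve. Let

$$z=\lceil26B_2^2/\varepsilon^3\rceil,\qquad J=\lceil2^z\varepsilon^{-2}\ln N\rceil,\qquad P_k=E/J^k\quad(0\le k\le z+1).$$

For each $k$, split each epoch into consecutive *$k$-windows* of length $P_k$. A *phase* is a $(z+1)$-window, and we write $P=P_{z+1}$ for its length.

A *pattern* over $Z\subseteq G$ is a map $c$ from a subset of $Z$ to $\{0,1\}$. We also write $c$ for the set of rounds whose memberships agree with it. A *cell* of $Z$ is a pattern defined on all of $Z$. Let

$$S(c)=\{f_0\}\cup\bigcup_{g:\,c(g)=1}S_g.$$

For $f\in S(c)$, the *guarded learner* $V_{f,c}$ is an instance of Lemma 1. It runs on the rounds of $c$ and restarts in every phase. Its meta-experts, of which there are at most $3N$, are:

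- the predictor $f$, always awake;
- for each $g\in G$, copies of $h^1$ and $h^2$ that are awake on $g$;
- the learner $V_{f,c'}$, always awake, for each $c'$ obtained by deleting one group from the domain of $c$ such that $f\in S(c')$.

Given $f$ and $c$, the learner $V_{f,c}$ depends on the reports only through $h^1$ and $h^2$ in the current phase. It does not depend on $Z$.

> **Algorithm 2: Incentive compatible groupwise regret minimization**
>
> 1. Run Sieve$(M_1)$, with all groups entering in the first block.
> 2. Run Sieve$(M_2)$ with independent randomness. A group drawn by the first sieve enters the second at the start of the next epoch.
> 3. In each epoch, the *core* $Z$ is the set of groups drawn by the second sieve in earlier epochs. If $|Z|>z$, play $f_0$. Otherwise, let $k=|Z|$ and proceed as follows.
>    - Run $V_{f,c}$ for all patterns $c$ over $Z$ and all $f\in S(c)$.
>    - For each cell $c$ and each $k$-window, run a fresh Hedge with rate $\varepsilon$ over $\{V_{f,c}:f\in S(c)\}$. It takes one step per $(k+1)$-window $W'$, with losses $\ell(V_{f,c};c\cap W')/P_{k+1}$.
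>    - On a round in cell $c$, play the mixture of the $V_{f,c}$ given by that Hedge's current weights.

**Theorem 2.** *For a sufficiently large absolute constant $C$, let*

$$\kappa=\exp\!\big(C\varepsilon^{-14}\ln^8(\varepsilon^{-1}\ln N)\big)\le 2^{O(\varepsilon^{-15})}N^{o(1)}.$$

*If $T\ge\kappa$, Algorithm 2 uses $O(\kappa N^2\log T)$ operations per round. For every sequence, report $S$, group $g$ and $g$-deviation $S'$,*

$$\mathrm{Reg}_g(S)\le8\varepsilon T,\qquad L_g(S)-L_g(S')\le22\varepsilon T,\qquad L(S)-L(S')\le22\varepsilon T.$$

The proof is in Appendix B. We have not optimized the exponents. The last inequality says that the designer also has little reason to suppress any one group's submissions.

**Comparison with Blum and Lykouris (2020).** To reach a fixed accuracy, their algorithm may need $2^{\Omega(|G|)}$ learners and rounds. Ours needs $N^{o(1)}$ rounds and $N^{2+o(1)}\log T$ operations per round. Their algorithm has the better dependence on the accuracy, and it also handles one-sided feedback, which we do not treat.

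## 4 Extensions and Limits of the Framework

### 4.1 Small Groups and Vanishing Errors

Theorem 2 measures errors against the whole horizon. To measure them against $T_g$, we use the algorithm's own counterfactual runs as sleeping experts. This is possible because a learner given $S$ can simulate any smaller report.

**Theorem 3.** *For each integer $K\ge1$ there is a deterministic algorithm, using $O(KN^{K+2}\log T)$ operations per round, with $\mathrm{Reg}_g(S)\le\rho_{2N^2}(T_g)$. If $S'$ is obtained from $S$ by removing $d$ predictors, then for every group $g$,*

$$L_g(S)-L_g(S')\le d\,\big(T_g/K+\rho_{2N^2}(T_g)\big).$$

Combining the two algorithms gives the formal version of Theorem 1. Both proofs are in Appendix C.

**Corollary 1.** *For $T\ge N$, there is an algorithm using $O(N^3\log^2T)$ operations per round such that the regret of each group $g$, and its gain from any $g$-deviation, are:*

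1. *$O\big(T/(\ln N+\ln\ln T)^{1/16}\big)$, with an absolute implied constant, and hence $o(T)$ uniformly in $N$;*
2. *$o(T_g)$ as $T_g\to\infty$, for each fixed $N$.*

The first guarantee is the substantial one. The second alone could be met by waiting until $\log T$ is exponential in $N$.

### 4.2 A Barrier to Polynomial Rates

In the *noisy sparse parity* problem there is an unknown set $R\subseteq[n]$ of known size $r$. An example is a uniform $x\in\{\pm1\}^n$ with label $y=\prod_{i\in R}x_i$, flipped independently with probability $1/4$. The task is to find $R$. For $r=\lceil\log n\rceil$ no polynomial-time algorithm is known; Valiant (2015), for example, improves only the constant in the exponent of $n^{\Theta(r)}$.

**Theorem 4.** *Suppose an algorithm, given $N$ and $\varepsilon$, chooses a horizon $T\le\mathrm{poly}(N,1/\varepsilon)$ and runs in time $\mathrm{poly}(N,1/\varepsilon)$. Suppose it guarantees $\mathrm{Reg}_g(S)\le\varepsilon T$ and $L(S)-L(S')\le\varepsilon T$ for all sequences, reports $S$, groups $g$ and $g$-deviations $S'$. Then noisy sparse parity can be solved in time $\mathrm{poly}(n,2^r)$.*

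The proof is in Appendix D. It uses the guarantee on total loss, so it does not rule out polynomial rates for the first two inequalities of Theorem 2 alone.

## A Organization

Appendix B analyzes the sieve and the core and then proves Theorem 2. Appendix C proves Theorem 3 and Corollary 1. Appendix D proves Theorem 4, and Appendix E proves Lemmas 1 and 2.

## B Proof of Theorem 2

### B.1 Parameters and Running Time

We have $B_1=O(\varepsilon^{-2}\ln^2(N/\varepsilon))$ and $B_2=O(\varepsilon^{-2}\ln^2(\varepsilon^{-1}\ln N))$. Hence both $z$ and $\ln J$ are $O(\varepsilon^{-7}\ln^4(\varepsilon^{-1}\ln N))$.

Run the algorithm on the longest prefix whose length is a multiple of $B_1J^{z+1}$, and play $f_0$ afterwards. If $C$ is large and $T\ge\kappa$, at most $\varepsilon T$ rounds remain. They add at most $\varepsilon T$ to the regret and nothing to the gains. From now on $T$ denotes the length of the prefix. For large $C$ we also have

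$$T\ge4B_1^2\ln N,\qquad 2^z\rho_{3N}(P)\le\varepsilon P. \tag{2}$$

The second inequality holds because it requires only that $P=T/(B_2J^{z+1})$ exceed a fixed polynomial in $2^z$, $1/\varepsilon$ and $\ln N$.

There are at most $3^zN$ guarded learners. Each has $O(N\log T)$ weights and mixes at most $z+3$ distinct distributions. Their cost dominates, which gives the stated running time. The upper bound on $\kappa$ follows from $\varepsilon^{-14}(\ln\ln N)^8\le\varepsilon^{-15}+(\ln\ln N)^{120}$.

### B.2 The Sieve Draws Few Groups and Serves the Rest

Consider either sieve. Let $X_g$ be the largest sum of $r_g$ over an initial segment of the blocks in which $g$ is waiting and is not drawn. The empty segment is allowed, so $X_g\ge0$.

**Lemma 3.** *Suppose the entry blocks are independent of the sieve's own randomness, and at most $M$ groups enter in expectation. Then at most $26B^2/\varepsilon^2$ groups are drawn in expectation, and $\mathbb EX_g\le\varepsilon B$ for every $g$.*

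*Proof.* Let $U_b$ be the total weight of the waiting groups at the start of block $b$, and let $U_{B+1}$ be the final total. Condition on the entry blocks and on the draws before block $b$. Write $r_g(Y)$ for the value of $r_g$ if the set drawn in block $b$ is $Y$.

Adding $g$ to $Y$ mixes one more distribution into $h_t$, with weight at most $1/D$. Therefore

$$r_g(Y\setminus\{g\})\le r_g(Y\cup\{g\})+1/D. \tag{3}$$

By the definition of $h_t$,

$$\sum_{g\in Y\cap G_t}\big(\ell_t(h_t)-\ell_t(\mathcal Z_{g,t})\big)=D\big(\ell_t(f_0)-\ell_t(h_t)\big)\le D.$$

By Lemma 2 and (2), each $\mathcal Z_g$ has regret at most $2\ln N/\eta+\eta T/(2B)\le\eta T/B$ in its block. Summing over the block gives

$$\sum_{g\in Y}r_g(Y)\le D+\eta|Y|. \tag{4}$$

In what follows, sums range over waiting groups. The draws are independent and $u_g(1-\pi_g)=\pi_g$. Using (3) and then (4),

$$\begin{aligned}
\mathbb E\sum_{g\notin Y}u_gr_g(Y)
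&=\sum_g\pi_g\,\mathbb E\,r_g(Y\setminus\{g\})\\
&\le\mathbb E\sum_{g\in Y}r_g(Y)+\frac1D\sum_g\pi_g\\
&\le D+2\eta U_b.
\end{aligned}$$

The last step also uses $\mathbb E|Y|=\sum_g\pi_g\le U_b$ and $1/D\le\eta$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E\sum_{g\notin Y}u_ge^{\eta r_g}\le(1+3\eta^2)U_b+\eta D=(1+3/B)U_b+\varepsilon^{-2}.$$

Each entering group receives the additive weight $u_0$ at most $B+1$ times. The expected total added in this way is thus at most $1$. Removing the conditioning and iterating, for every $b\le B+1$,

$$\mathbb EU_b\le e^3(1+B/\varepsilon^2)\le26B/\varepsilon^2.$$

The expected number of groups drawn is at most $\sum_{b\le B}\mathbb EU_b$, which proves the first claim.

After any nonempty segment in the definition of $X_g$, the weight of $g$ is at least $u_0\exp(\eta\sum r_g)$, where the sum is over the segment. Hence $e^{\eta X_g}\le1+\sum_{b\le B+1}U_b/u_0$. Jensen's inequality and (1) give

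$$\eta\,\mathbb EX_g\le\ln\!\big(1+26M(B+1)^3/\varepsilon^2\big)\le\varepsilon\sqrt B.\qquad\blacksquare$$

### B.3 The Sieve Is Stable

**Lemma 4.** *Consider two runs of a sieve, the first on $S$ and the second on a $g$-deviation $S'$. Their entry blocks are fixed, agree for all groups other than $g$, and satisfy $a_g\le a'_g$. Let $\nu$ be the expected number of groups drawn in the first run, and let $\Delta=2\eta/D=2\varepsilon^2/B$. The runs can be coupled so that, except with probability $\Delta\sqrt{\nu/2}$:*

1. *every group other than $g$ is drawn in the same block in both runs, or in neither;*
2. *$g$ is drawn no later in the first run than in the second, counting "never" as $\infty$;*
3. *the outputs agree outside the at most two blocks in which one of the runs draws $g$.*

*Proof.* Let $\xi_1,\dots,\xi_B$ be independent and uniform on $[0,1]$. In both runs, draw $g$ in block $b$ exactly when it is waiting and $\xi_b<\pi_g$. Condition on $\xi$. Call the sequence of sets $Y\setminus\{g\}$ the *transcript*. Each run is now a deterministic function of its transcript.

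Give both runs the same transcript prefix. The learners of groups other than $g$ coincide. So the outputs can differ only in a block where one of the runs draws $g$. There are at most two such blocks. In each of their rounds, the losses of the two outputs differ by at most $1/D$, because both outputs put weight at least $1-1/D$ on the same mixture without $g$.

Now take another group $g'$. Its report is the same in both runs, so its values $r_{g'}$ differ in at most two blocks, by at most $1/D$ in each. Adding $u_0$ to two positive numbers moves their ratio towards $1$. It follows that the two values of $\ln u_{g'}$ always differ by at most $\Delta$.

The quantity $\ln u_{g'}$ is the log-odds of drawing $g'$. Let $\psi(\theta)=\ln(1+e^\theta)$. The KL divergence between Bernoulli distributions with log-odds $\theta$ and $\theta'$, where $|\theta-\theta'|\le\Delta$, is

$$\psi(\theta')-\psi(\theta)-\psi'(\theta)(\theta'-\theta)\le\tfrac12e^{\Delta}\psi'(\theta)\Delta^2\le\psi'(\theta)\Delta^2.$$

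Here we used Taylor's theorem, the bounds $\psi''(\zeta)\le\psi'(\zeta)\le e^{|\zeta-\theta|}\psi'(\theta)$, and $\Delta\le\ln2$.

Note that $\psi'(\theta)$ is the probability of the draw in the first run. By the chain rule, the divergence between the two transcript laws is at most $\Delta^2\nu(\xi)$, where $\nu(\xi)$ is the expected number of draws in the first run given $\xi$. Couple the transcripts maximally. By Pinsker's inequality, and Jensen's inequality over $\xi$, they differ with probability at most $\Delta\sqrt{\nu/2}$.

Suppose the transcripts agree. Items 1 and 3 follow at once. Until either run draws $g$, the outputs are identical. During that time $r_g\ge r'_g$ whenever $g$ waits in both runs, because $S_g\supseteq S'_g$. The update is increasing in both $u_g$ and $r_g$, and a waiting group has weight at least $u_0$. Since $a_g\le a'_g$, we get $u_g\ge u'_g$ from block $a'_g$ until the first draw of $g$. The runs share $\xi$, so the second cannot draw $g$ strictly earlier. This is item 2. $\blacksquare$

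### B.4 The Core

**Lemma 5.** *Fix an epoch $I$, the sieve outputs in it, and a core $Z$ with $|Z|\le z$. Let $p$ be the play of Algorithm 2 on report $S$.*

*(a) For every $g\in G$ and $i\in\{1,2\}$, $\ \ell(p;g\cap I)\le\ell(h^i;g\cap I)+\varepsilon E$.*

*(b) For every $g\in Z$ and $f\in S_g^+$, $\ \ell(p;g\cap I)\le\ell(f;g\cap I)+3\varepsilon E$.*

*(c) Let $p'$ be the play on a $g$-deviation $S'$, with the same sieve outputs in $I$ and with a core $Z'$ satisfying $Z'\subseteq Z\subseteq Z'\cup\{g\}$. Then*

$$\ell(p;g\cap I)\le\ell(p';g\cap I)+3\varepsilon E,\qquad \ell(p;I)\le\ell(p';I)+3\varepsilon E.$$

*Proof.* Let $k=|Z|$ and $\rho=\rho_{3N}(P)$. By (2), paying $\rho$ once for each cell and each phase of the epoch costs at most $\varepsilon E$ in total.

Within one cell and one phase, $p$ is a fixed mixture of guarded learners. Each has regret at most $\rho$ to $h^i$ on $g$. Summing over cells and phases proves (a).

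For a cell $c$ of $Z$ and a $k$-window $W$, let

$$\mathrm{opt}(c,W)=\min_{f\in S(c)}\ell(V_{f,c};c\cap W).$$

Lemma 2 gives

$$\mathrm{opt}(c,W)\le\ell(p;c\cap W)\le\mathrm{opt}(c,W)+\frac{P_{k+1}\ln N}{\varepsilon}+\varepsilon|c\cap W|. \tag{5}$$

By the choice of $J$, we have $2^zP_{k+1}\ln N/\varepsilon\le\varepsilon P_k$. So the error terms in (5) sum to at most $2\varepsilon E$ over all cells and $k$-windows of the epoch.

For (b), a group $g\in Z$ is the union of the cells with $c(g)=1$. In each of them $f\in S(c)$, and $f$ is a meta-expert of $V_{f,c}$. Thus $\mathrm{opt}(c,W)\le\ell(f;c\cap W)+(P_k/P)\rho$. Summing (5) over these cells and all $k$-windows proves (b).

For (c), observe that any guarded learner present in both runs behaves identically in them throughout $I$. If $g\notin Z$, the cores and all the sets $S(c)$ coincide, so $p=p'$ on $I$.

Suppose instead that $g\in Z$. We claim that for each cell $c$ of $Z$ and each $k$-window $W$,

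$$\mathrm{opt}(c,W)\le\ell(p';c\cap W)+(P_k/P)\rho. \tag{6}$$

*Case $g\in Z'$.* The runs have the same cells and windows, and $S'(c)\subseteq S(c)$. The left inequality of (5), applied to the second run, gives (6).

*Case $g\notin Z'$.* Let $c'$ be $c$ with $g$ deleted from its domain. This is a cell of $Z'$, and $S'(c')=S(c')\subseteq S(c)$. Since $|Z'|=k-1$, the second run's Hedge weights are constant throughout $W$. Hence $\ell(p';c\cap W)$ is a convex combination of the values $\ell(V_{f,c'};c\cap W)$ over $f\in S(c')$. Each such $V_{f,c'}$ is a meta-expert of $V_{f,c}$, so each of these values is at least $\mathrm{opt}(c,W)-(P_k/P)\rho$. This gives (6).

Combine (6) with the right inequality of (5). Summing over all $k$-windows and the cells with $c(g)=1$ gives the first inequality of (c). Summing over all cells gives the second. $\blacksquare$

### B.5 Completing the Proof

Lemma 3 applies to the first sieve, and shows that at most $M_2$ groups enter the second in expectation. The first sieve does not depend on the second sieve's randomness, so Lemma 3 applies to the second as well. By Markov's inequality, the core ever exceeds size $z$ with probability at most $\varepsilon$.

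**Regret.** Fix $g$ and $f\in S_g^+$, and suppose the core never exceeds size $z$. Divide the epochs into four kinds.

- In the epochs that end before the first sieve draws $g$, the total regret of $h^1$ to $f$ on $g$ is at most $(T/B_1)X^1_g$. Here $X_g^i$ is the variable $X_g$ of sieve $i$.
- In the epochs where $g$ waits in the second sieve and is not drawn, the total regret of $h^2$ to $f$ on $g$ is at most $(T/B_2)X^2_g$.
- In at most two epochs, a sieve draws $g$. These contain at most $2T/B_2\le\varepsilon T$ rounds.
- In all remaining epochs, $g$ is in the core.

Apply Lemma 5(a) to the first two kinds and Lemma 5(b) to the last. This gives

$$\ell(p;g)-\ell(f;g)\le(T/B_1)X^1_g+(T/B_2)X^2_g+4\varepsilon T.$$

The right side is nonnegative, and by Lemma 3 its expectation is at most $6\varepsilon T$. The event that the core is too large adds at most $\varepsilon T$, and so do the rounds after the prefix. The regret is therefore at most $8\varepsilon$ times the horizon.

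**Gains.** Couple the first sieves of the runs on $S$ and $S'$ by Lemma 4. By Lemma 3, the coupling fails with probability at most

$$\frac{2\varepsilon^2}{B_1}\sqrt{\frac{13B_1^2}{\varepsilon^2}}\le8\varepsilon.$$

If it fails, run the second sieves independently. If it succeeds, the entry blocks of the second sieves satisfy the hypotheses of Lemma 4. Couple them by that lemma, conditionally on the first sieves. The conditional value of $\nu$ has expectation at most $26B_2^2/\varepsilon^2$. By Jensen's inequality, this coupling adds at most $8\varepsilon$ to the failure probability.

Thus, except with probability $17\varepsilon$, both couplings succeed and the core of the run on $S$ never exceeds size $z$. On this event, $Z'\subseteq Z\subseteq Z'\cup\{g\}$ in every epoch. Moreover, the sieve outputs agree in all but at most four epochs, which contain at most $4T/B_2\le2\varepsilon T$ rounds. Lemma 5(c) applies to every other epoch. Hence both $L_g(S)-L_g(S')$ and $L(S)-L(S')$ are at most $(17+2+3)\varepsilon T=22\varepsilon T$. $\blacksquare$

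## C Proofs for Section 4.1

*Proof of Theorem 3.* Write $S-f$ for the report with predictor $f$ removed. Let $A_0(S)$ always play $f_0$. For $k\ge1$, let $A_k(S)$ be the algorithm of Lemma 1 with these meta-experts:

- $f_0$, always awake;
- for each group $g$ and each $f\in S_g^+$, the predictor $f$, awake on $g$;
- for each group $g$ and each predictor $f$ reported by any group, the algorithm $A_{k-1}(S-f)$, awake on $g$.

Each $A_{k-1}(S-f)$ is simulated on the entire sequence. There are at most $2N^2$ meta-experts. The learner plays the uniform mixture of $A_1(S),\dots,A_K(S)$. This requires at most $KN^K$ instances of Lemma 1, which gives the running time.

Put $\rho=\rho_{2N^2}(T_g)$. Each $A_k(S)$ with $k\ge1$ has regret at most $\rho$ on $g$, and hence so does the mixture. For any reported $f$,

$$L_g(S)=\frac1K\sum_{k=1}^K\ell(A_k(S);g)\le\frac1K\sum_{k=0}^{K-1}\ell(A_k(S-f);g)+\rho\le L_g(S-f)+\frac{T_g}K+\rho.$$

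Removing the $d$ predictors one at a time proves the theorem. $\blacksquare$

*Proof of Corollary 1.* We may assume that $T$ exceeds a large absolute constant. Let $\lambda=\ln\ln T$ and $x=\ln N+\lambda$.

If $N\le\lambda^{1/3}$, use Theorem 3 with $K=\lceil\sqrt\lambda\rceil$. Then $KN^K=O(\log T)$. The regret and the gain of $g$ are at most $\lambda^{-1/6}T_g+N\rho_{2N^2}(T_g)$. This implies item 1, because $x=O(\lambda)$ here. It also implies item 2, because for fixed $N$ this case holds for all large $T_g$.

Otherwise, use Theorem 2 with $\varepsilon=x^{-1/16}$. Then $\ln\kappa=O(x^{7/8}\ln^8x)=o(x)$, so $\kappa\le(N\ln T)^{1/3}\le T$. The running time and item 1 follow. $\blacksquare$

## D Proof of Theorem 4

We first distinguish noisy parity examples from examples whose labels are uniform and independent of $x$.

Create $n$ groups. Group $i$ owns one predictor, whose loss is always $5/12$. Turn each example $(x,y)$ into a round as follows. The default has loss $(1-y)/2$. The indicator $v_i$ of membership in group $i$ is $1$ if $x_i=-1$, and is an independent fair bit if $x_i=1$. Run the assumed algorithm with $N=2n+1$ and $\varepsilon=4^{-r}/(12n)$. Its guarantees hold for each sequence, and hence in expectation over the examples. In this proof, $L$ includes that expectation.

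If the labels are independent of $x$, every predictor has expected loss at least $5/12$ given the past and the current memberships. So the full report has $L\ge5T/12$.

Now suppose the labels are noisy parities. We have

$$\Pr[v_i=0]=\tfrac14,\qquad \mathbb E[x_i\mid v_i=0]=1,\qquad \mathbb E[x_i\mid v_i=1]=-\tfrac13.$$

Let $j=\sum_{i\in R}v_i$. Then $\mathbb E[y\mid v]=\frac12(-\frac13)^j$. Given $v$, the expected loss of the default is therefore $5/12+\delta(j)$, where

$$\delta(j)=\tfrac1{12}-\tfrac14\big(-\tfrac13\big)^j.$$

In particular, $\delta(0)=-1/6$ and $\delta(j)>0$ for $j\ge1$.

Let $S^R$ be the report in which only the groups in $R$ reveal their predictors. Let $q_t$ be the weight the algorithm puts on the default under this report. Given the current memberships, $q_t$ is independent of the current label. Hence

$$L(S^R)=\frac{5T}{12}+\sum_t\mathbb E[q_t\delta(j_t)].$$

When $j_t=0$, which has probability $4^{-r}$, only the default is available and $q_t=1$. For the other rounds, the regret guarantees of the groups in $R$ give

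$$\sum_t\mathbb E\big[q_t\delta(j_t)\mathbf 1\{j_t\ge1\}\big]\le\sum_{i\in R}\sum_t\mathbb E\big[q_t\delta(j_t)v_{t,i}\big]\le r\varepsilon T.$$

We can pass from the full report to $S^R$ by $n-r$ single-group deviations. So the full report satisfies

$$L\le\Big(\frac5{12}-\frac{4^{-r}}6+n\varepsilon\Big)T=\Big(\frac5{12}-\frac{4^{-r}}{12}\Big)T.$$

Running the algorithm on the full report requires no knowledge of $R$. By Hoeffding's inequality, $O(16^r\log(2n))$ independent runs distinguish the two cases with error probability at most $1/(10n)$.

Finally, to test whether $i\in R$, replace $x_i$ by a fresh uniform sign in every example. If $i\notin R$, the distribution is unchanged. If $i\in R$, the label becomes uniform and independent of the modified $x$. Testing every coordinate recovers $R$ with probability at least $9/10$, in time $\mathrm{poly}(n,2^r)$. $\blacksquare$

## E Proofs of the Standard Lemmas

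*Proof of Lemma 1.* For each meta-expert $i$ and each $1\le j\le\lceil\log_2(2T)\rceil$, start with weight $w_{ij}=1/j^2$. Mix the awake meta-experts in proportion to $\sum_j2^{-j}w_{ij}$. Let $r_i\in[-1,1]$ be the mixture's loss minus the loss of $i$. For each awake $i$, multiply $w_{ij}$ by $1+2^{-j}r_i$. The choice of mixture keeps the total weight constant, so it stays below $2M$.

Let $R_i$ be the cumulative regret to $i$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we have for every $j$

$$R_i\le2^{-j}s+2^j\ln(2Mj^2).$$

Put $\Lambda=1+\ln(2M)+2\ln\log_2(2s)$. If $\Lambda>s/4$, then $R_i\le s\le2\sqrt{s\Lambda}$. Otherwise, choose $j\ge1$ with $\sqrt{\Lambda/s}\le2^{-j}<2\sqrt{\Lambda/s}$. Then $j\le\log_2(2s)$, and $R_i\le3\sqrt{s\Lambda}$. $\blacksquare$

*Proof of Lemma 2.* Let $m_j=-\beta^{-1}\ln\sum_iq_j(i)e^{-\beta x_j(i)}$. The sum telescopes:

$$\sum_jm_j=-\frac1\beta\ln\Big(\frac1M\sum_ie^{-\beta\sum_jx_j(i)}\Big)\in\Big[A^*,\ A^*+\frac{\ln M}\beta\Big].$$

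Jensen's inequality gives $m_j\le\langle q_j,x_j\rangle$. The inequalities $e^{-x}\le1-x+x^2$ for $x\ge0$ and $\ln(1+x)\le x$ give $m_j\ge(1-\beta)\langle q_j,x_j\rangle$. Summing over $j$ proves both bounds. $\blacksquare$
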